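\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\Solv}{\mathcal S}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\title[Set-valued inclusions with nonsolid cones]
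{On Multifunctions Defined Implicitly by Set-Valued Inclusions with Nonsolid Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The solution mapping of a parameterized set-valued inclusion $F(p,x)\subseteq C$
was shown by Uderzo to be Aubin continuous under a condition on outer prederivatives
that forces the cone $C$ to have interior points. In this paper an implicit
multifunction theorem is established for arbitrary closed convex cones. It contains
that result, with a constant which is never larger, and answers the question of how
to dispense with interiority.

Under a qualification condition of Robinson type, the cones for which Aubin continuity
always follows are characterized for arbitrary, for totally bounded and for
finite-dimensional data. For every generating cone and values of box dimension $b$, the
critical H\"older exponent of the solution mapping is found to be $1-b\,\theta(C)$,
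where $\theta(C)\in[0,1]$ depends on the cone alone. For the positive cone of $L^q$ the
optimal modulus of continuity is an entropy integral, up to absolute constants. For
smooth robust constraint systems, a point-based condition is proved to be necessary and
sufficient for a stable error bound, whose exact constant is computed.
\end{abstract}

\maketitle


\section{Introduction and problem statement}

Implicit function theorems allow one to read off from a linearized problem how the
solutions of a nonlinear one react to a change of parameters. For a smooth cone
constraint system $f(p,x)\in C$ the basic result is due to Robinson \cite{Robi76}:
if the linearized system is solvable for every right-hand side, then solutions persist
and obey a linear error bound. The closed convex cone $C$ is arbitrary there. This matters
in infinite dimensions, where many natural cones, such as those of nonnegative
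functions in $L^q$ with $q<\infty$, have empty interior.

In robust optimization \cite{BenNem98} the data depend also on an uncertain element
$\omega\in\Omega$, and $f(p,x,\omega)\in C$ is required for all $\omega$ at once.
Writing $F(p,x)=f(p,x,\Omega)$, one is led to the following problem. Given a set-valued
mapping $F:P\times\X\rightrightarrows\Y$, find $x\in\X$ such that
$$
  F(p,x)\subseteq C. \leqno ({\rm SVI}_p)
$$
Its solution mapping and its usual merit function are
$$
  \Solv(p)=\{x\in\X\ |\ F(p,x)\subseteq C\},\qquad
  \nu(p,x)=\sup_{y\in F(p,x)}\dist(y,C).
$$

Error bounds for such inclusions were obtained in \cite{Cast99} by convex analysis and
in \cite{Uder19} through the metric $C$-increase property. Their perturbation analysis
began in \cite{Uder20a}. The closest predecessor of the present paper is
\cite{Uder20b}. Its central hypothesis concerns outer prederivatives $H_{p,x}$ of
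$F(p,\cdot)$ at $x$, and reads
\begin{equation}\label{eq:sigmaH}
  \sigma_H=\inf_{(p,x)}\ \sup\{\sigma>0\ |\ \exists u\in\X:\ \|u\|=1,\
  H_{p,x}(u)+\sigma\B\subseteq C\}>0,
\end{equation}
where $\B$ is the unit ball and $(p,x)\notin\graph\Solv$ ranges near a reference solution
$(\bar p,\bar x)$. Under \eqref{eq:sigmaH} and semicontinuity assumptions,
\cite[Proposition 4.1]{Uder20b} gives locally
\begin{equation}\label{eq:old}
  \dist(x,\Solv(p))\le\frac{\nu(p,x)}{\sigma_H},\qquad
  \lip\Solv(\bar p,\bar x)\le\frac{\ell}{\sigma_H},
\end{equation}
the second estimate for $F$ Lipschitz in $p$ with rate $\ell$. An inner approximation of
the graphical derivative of $\Solv$ follows \cite[Theorem 4.9]{Uder20b}. Condition
\eqref{eq:sigmaH} requires $\inte C\ne\varnothing$, and finding a substitute free of this
restriction is posed as an open question in \cite[Section 5]{Uder20b}.

The later global results of \cite{Uder24a,Uder24b} rest on metric $C$-increase. Like the
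slope criterion \cite[Theorem 3.2]{Uder20b}, they pass through an error bound which is
linear in $\nu$. Without interiority such a bound may fail even when $\Solv$ is Aubin
continuous (Example \ref{ex:nolinear}). One may also rewrite $({\rm SVI}_p)$ as an infinite
system of scalar inequalities, by means of the unit functionals of the dual cone. However,
the strong Slater condition used for such systems (see \cite{CLMP11}) then asks again for
interior points of $C$.

The present paper answers the above question. Its findings are the following.
\begin{itemize}
\item[1.] For an arbitrary closed convex cone, $\dist(x,\Solv(p))$ does not exceed the
length of the longest Newton step needed to remove the residual set $F(p,x)$, provided this
length tends to zero with $\nu$, at any rate whatsoever (Theorem \ref{thm:main}). This
contains \eqref{eq:old} and is exact for translates of a set by a linear operator.

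\item[2.] Let \eqref{eq:sigmaH} be weakened to a condition of Robinson type. Then Aubin
continuity follows for all $F$ iff $\inte C\ne\varnothing$; for all $F$ with totally
bounded values iff certain directedness constants $\gamma_n$ of $C$ are bounded; and for all
finite-dimensional data iff $C-C=\Y$ (Theorem \ref{thm:Aubin}). The last case covers
uncertainty that enters affinely through finitely many coefficients.

\item[3.] If the values of $F$ can be covered by $N(s)$ balls of radius $s$, then $\Solv$
has a modulus of continuity of order $\int_0^r\gamma_{N(s)}\,ds$
(Theorem \ref{thm:entropy}). This yields the critical H\"older exponent for every generating
cone, and the optimal modulus for $L^q_+$ (Theorem \ref{thm:sharp}).

\item[4.] For smooth robust systems, the Robinson condition at the single point
$(\bar p,\bar x)$ characterizes a stable error bound and gives its exact constant
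(Theorem \ref{thm:point}).
\end{itemize}

Several ideas are borrowed. Estimating the distance to a solution by Newton steps with a
frozen residual goes back, for equations and under compactness assumptions, to Neuberger
\cite{Neub07}. The variational principle is used in place of an iteration as in
\cite{AubFra90,Ekel11}. The constants $\gamma_n$ quantify the directedness of ordered Banach
spaces studied by Asimow \cite{Asim69}. Entropy integrals come from the chaining method of
Kolmogorov and Dudley \cite{Dudl67}. For $L^q_+$ the integral below is the one of Pisier
\cite{Pisi83}, and the optimality of conditions of this kind for stochastic processes is a
classical subject (see \cite{Tala90}).

The paper is arranged as follows. Section \ref{Sect:2} introduces the first-order
approximations to be used and estimates how far a set must be shifted to enter a cone.
Section \ref{Sect:3} is devoted to solvability and error bounds. Section \ref{Sect:4}
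derives the continuity and differential properties of $\Solv$ and proves their optimality.
Section \ref{Sect:5} lists some remaining questions.


\section{Preliminaries}\label{Sect:2}

\subsection{Variational analysis tools}

Throughout, $(P,d)$ is a metric space, $\X$ and $\Y$ are real Banach spaces, and
$C\subsetneq\Y$ is a nonempty closed convex cone, called {\it generating} if $C-C=\Y$.
The mappings $F$ and $\Phi$ take nonempty values. The closed ball with center $x$ and radius
$r$ is $\ball{x}{r}$, and $\B=\ball{\nullv}{1}$. The excess of $A$ over $A'$ is
$\exc(A,A')=\sup_{a\in A}\dist(a,A')$, and $\haus$ is the Pompeiu--Hausdorff distance.
For subsets of $[0,+\infty]$ the conventions are $\inf\varnothing=+\infty$ and
$\sup\varnothing=0$.

A mapping $\Phi:\X\rightrightarrows\Y$ is lower semicontinuous (l.s.c.) at $x$ if, whenever
$x_n\to x$ and $y\in\Phi(x)$, there are $y_n\in\Phi(x_n)$ with $y_n\to y$. In that case
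$\exc(\Phi(\cdot),C)$ is l.s.c. at $x$. The mapping $\Solv$ is {\it H\"older continuous of
order} $\alpha>0$ at $(\bar p,\bar x)\in\graph\Solv$ if, for some $K$,
$$
  \dist(x,\Solv(p_1))\le K\,d(p_1,p_2)^\alpha
$$
for all $p_1,p_2$ near $\bar p$ and all $x\in\Solv(p_2)$ near $\bar x$. For $\alpha=1$ this is
{\it Aubin continuity}, and the infimum of the admissible $K$ is $\lip\Solv(\bar p,\bar x)$.

The Ekeland variational principle will be used in the following form. If $(M,\rho)$ is a
complete metric space, $\varphi:M\to[0,+\infty]$ is l.s.c., $\varphi(\xi_0)<+\infty$ and
$\beta>0$, then there is $\xi\in M$ such that
\begin{equation}\label{eq:EVP}
  \varphi(\xi)+\beta\rho(\xi,\xi_0)\le\varphi(\xi_0),\qquad
  \varphi(\xi)\le\varphi(\xi')+\beta\rho(\xi',\xi),\quad\forall\xi'\in M.
\end{equation}

\begin{definition}[Radial prederivative]\label{def:preder}
A {\it radial prederivative} of $\Phi:\X\rightrightarrows\Y$ at $x$ is a family of
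mappings $H(y;\cdot):\X\rightrightarrows\Y$, indexed by $y\in\Phi(x)$, such that
$H(y;su)=sH(y;u)$ for $s>0$ and, for each $u\in\X$,
\begin{equation}\label{eq:preder}
  \exc\Big(\Phi(x+su),\bigcup_{y\in\Phi(x)}[y+sH(y;u)]\Big)=o(s)
  \quad\hbox{as } s\downarrow0.
\end{equation}
\end{definition}

An outer prederivative in the sense of \cite{Ioff81,Uder20b} is a positively homogeneous
mapping $H$ with $\Phi(x+v)\subseteq\Phi(x)+H(v)+o(\|v\|)\B$. It is therefore a radial
prederivative that does not depend on $y$. Allowing dependence on $y$ keeps the scenarios of a
robust system apart. Indeed, if $\Phi(x)=f(x,\Omega)$ and, for each $u$, the difference quotients
of $f(\cdot,\omega)$ converge to $f'_x(x,\omega)u$ uniformly in $\omega$, one may take
\begin{equation}\label{eq:robustH}
  H(y;u)=\{f'_x(x,\omega)u\ |\ \omega\in\Omega,\ f(x,\omega)=y\}.
\end{equation}

\subsection{Shifting a set into a cone}

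For a nonempty set $A\subseteq\Y$ define
$$
  \mu(A)=\inf\{\|z\|\ |\ A+z\subseteq C\}.
$$
Clearly $\exc(A,C)\le\mu(A)$, with equality for singletons. Moreover $\mu(tA)=t\mu(A)$ for
$t>0$, $\mu(A)\le\mu(A')$ if $A\subseteq A'+C$, and $\mu$ is unchanged by taking convex hulls.
The {\it directedness constants} of $C$ are
$$
  \gamma_n=\sup\{\mu(D)\ |\ D\subseteq\B,\ 1\le{\rm card}\,D\le n\},\qquad
  \gamma_\infty=\sup_n\gamma_n .
$$
They are nondecreasing in $n$, and $\gamma_1=1$ because $C$ lies in a half-space. If $C$ is
generating, put
$$
  \theta(C)=\inf_{n\ge2}\frac{\log\gamma_n}{\log n}.
$$

\begin{lemma}[Directedness constants]\label{lem:gamma}
(i) If $\gamma_n<+\infty$ and $1\le{\rm card}\,D\le n$, then $\mu(D)\le\gamma_n\exc(D,C)$.

(ii) Let $C$ be generating. Then every $\gamma_n$ is finite, $\theta(C)\in[0,1]$,
$\gamma_n\ge n^{\theta(C)}$, and $\gamma_n=O(n^{\theta'})$ for every $\theta'>\theta(C)$.

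(iii) If $C$ is generating and $E\subseteq\Y$ is a subspace of dimension at most $k$, then
$\mu(\B\cap E)\le k\gamma_2$.
\end{lemma}

\begin{proof}
(i) If $e>\exc(D,C)$, then $D\subseteq eD'+C$ for some $D'\subseteq\B$ with at most $n$
elements.

(ii) By the Krein--\v Smulian theorem (see \cite{Ando62}), there is $K$ such that every
$y\in\Y$ can be written as $y^+-y^-$ with $y^\pm\in C$ and $\|y^\pm\|\le K\|y\|$. The shift
$z=\sum_{y\in D}y^-$ gives $\gamma_n\le Kn$. Hence $\theta(C)\in[0,1]$, and the lower bound
on $\gamma_n$ holds by definition.

Next, split a set $D\subseteq\B$ with at most $nk$ elements into at most $k$ sets $D_i$, each
with at most $n$ elements. If $D_i+z_i\subseteq C$ and $-z_i+z\in C$ for all $i$, then
$D+z\subseteq C$. This proves $\gamma_{nk}\le\gamma_n\gamma_k$. Choosing $n_0\ge 2$ with
$\gamma_{n_0}\le n_0^{\theta'}$, one obtains
$\gamma_n\le n_0^{j\theta'}\le(n_0n)^{\theta'}$ whenever $n_0^{j-1}<n\le n_0^j$.

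(iii) By Auerbach's lemma, $E$ has a basis of unit vectors $e_i$ in which all the coordinates
of the points of $\B\cap E$ lie in $[-1,1]$. If $z_i\pm e_i\in C$ for each $i$, convexity gives
$(\B\cap E)+\sum_iz_i\subseteq C$. Each $z_i$ can be taken of norm smaller than any
prescribed number exceeding $\gamma_2$.
\end{proof}

\begin{example}\label{ex:cones}
Let $1\le q<\infty$. The following cones are generating and have empty interior.

(i) For the positive cone of $c_0$ or of $C_0(\R)$ one has $\gamma_\infty=1$, as is seen by
shifting $y_1,\dots,y_n$ by the maximum of their negative parts.

(ii) For the positive cone of $L^q(0,1)$ or of $\ell^q$, the same shift gives
$\gamma_n\le n^{1/q}$. Nonpositive unit vectors with disjoint supports show that equality
holds. Thus $\theta(C)=1/q$.

(iii) For the positive semidefinite cone in the self-adjoint part of the Schatten class
$S_q(\ell^2)$ one has again $\gamma_n=n^{1/q}$. The shift $(\sum_i|y_i|^q)^{1/q}$ is admissible
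because $t\mapsto t^{1/q}$ is operator monotone. Conversely, an operator dominating $n$
mutually orthogonal rank-one projections has $n$ diagonal entries not smaller than $1$.
\end{example}

For a totally bounded set $A$, let $N(A,s)$ be the least number of closed balls of radius $s$,
centered in the ambient space, that cover $A$.

\begin{lemma}[Chaining in a cone]\label{lem:chain}
Let $A\subseteq\Y$ be nonempty and totally bounded, and let $\exc(A,C)\le r$ with $r>0$. Then
$$
  \mu(A)\le6\int_0^{r/2}\gamma_{N(A,s)}\,ds\qquad\hbox{and}\qquad\mu(A)\le\gamma_\infty r.
$$
\end{lemma}

\begin{proof}
Let $r=r_0>r_1>\dots$ tend to $0$. It will be shown that
\begin{equation}\label{eq:chain}
  \mu(A)\le\sum_{j\ge0}\gamma_{N(A,r_{j+1})}(r_j+r_{j+1}).
\end{equation}
Assume the series converges, fix $\epsilon>0$ and put $A_0=A$. Suppose that $A_j$ is a translate
of $A$ with $\exc(A_j,C)\le r_j$. Let $D$ be the set of centers of a cover of $A_j$ by
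$N(A,r_{j+1})$ balls of radius $r_{j+1}$. By minimality each ball meets $A_j$, so
$\exc(D,C)\le r_j+r_{j+1}$. Lemma \ref{lem:gamma}(i) provides $z_j$ with
$$
  D+z_j\subseteq C,\qquad\|z_j\|\le(1+\epsilon)\gamma_{N(A,r_{j+1})}(r_j+r_{j+1}).
$$
Then $A_{j+1}=A_j+z_j$ satisfies $\exc(A_{j+1},C)\le r_{j+1}$. The series $z=\sum_jz_j$
converges, and $A+z\subseteq C$ because $C$ is closed. This proves \eqref{eq:chain}.

For $r_j=2^{-j}r$ one has $r_j+r_{j+1}=6(r_{j+1}-r_{j+2})$. The first estimate follows, since
$s\mapsto\gamma_{N(A,s)}$ is nonincreasing. For the second, take $r_j=\tau^jr$ and let
$\tau\downarrow0$.
\end{proof}


\section{Solvability and error bounds for arbitrary cones}\label{Sect:3}

Given $(\bar p,\bar x)\in P\times\X$ and $\delta>0$, put
$$
  W=\ball{\bar p}{\delta}\times\ball{\bar x}{\delta},\qquad U=W\setminus\graph\Solv.
$$
The basic hypotheses are:
\begin{itemize}
\item[(H1)] $\bar x\in\Solv(\bar p)$, and $\nu(p,\bar x)\to0$ as $p\to\bar p$;
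\item[(H2)] $F(p,\cdot)$ is l.s.c. on $\ball{\bar x}{\delta}$ for every
$p\in\ball{\bar p}{\delta}$;
\item[(H3)] for every $(p,x)\in U$, $F(p,\cdot)$ admits a radial prederivative $H_{p,x}$ at $x$.
\end{itemize}
They follow from hypotheses (i)--(iv) of \cite[Proposition 4.1]{Uder20b}.

\begin{definition}[Newton length and Robinson condition]
For a nonempty set $A\subseteq\Y$ and $(p,x)\in U$, call $u\in\X$ a {\it Newton step for $A$
at $(p,x)$} if there is $\lambda\ge0$ such that
\begin{equation}\label{eq:step}
  A+\lambda y+H_{p,x}(y;u)\subseteq C,\quad\forall y\in F(p,x).
\end{equation}
The {\it Newton length} of $A$ is
$$
  m(A)=\sup_{(p,x)\in U}\inf\{\|u\|\ |\ u\hbox{ is a Newton step for $A$ at }(p,x)\}.
$$
The {\it Robinson condition} is said to hold if
$$
  \kappa=\sup_{\|z\|\le1}m(\{z\})<+\infty. \leqno ({\rm R})
$$
\end{definition}

For a smooth single-valued $F=\{f\}$, condition (R) is a uniform version of the classical
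condition $f'_x(p,x)\X+\R_+f(p,x)-C=\Y$. As for $\mu$, one has $m(tA)=tm(A)$ for $t>0$, and
$m(A)\le m(A')$ if $A\subseteq A'+C$. In particular $\kappa\le m(\B)$. Now
$A\subseteq e\B+C$ for $e>\exc(A,C)$, and $A\subseteq\{-z\}+C$ if $A+z\subseteq C$. Hence
\begin{equation}\label{eq:mbounds}
  m(A)\le m(\B)\exc(A,C),\qquad m(A)\le\kappa\,\mu(A),
\end{equation}
each inequality being valid whenever both factors on its right side are finite.

The next lemma is the core of the approach. Its proof does not make $\nu$ decrease at a
linear rate. Instead, it keeps $F(p,x)$ almost inside $tA+C$, where $A$ is the initial value,
while $t$ runs from $1$ to $0$.

\begin{lemma}[Approximate solutions within the Newton length]\label{lem:newton}
Suppose that (H2) and (H3) hold. Let $(p,x_0)\in U$ and
$m(F(p,x_0))<R\le\delta-\|x_0-\bar x\|$. Then, for every $\epsilon>0$, there exists
$x\in\ball{x_0}{R}$ with $\nu(p,x)\le\epsilon$.
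\end{lemma}

\begin{proof}
Put $A=F(p,x_0)$. There is a Newton step $u$ for $A$ at $(p,x_0)$, and by \eqref{eq:preder} some
set $H_{p,x_0}(y;u)$ is nonempty. So a translate of $A$ lies in $C$, and $\exc(A,C)<+\infty$.
For $t\in[0,1]$ define
$$
  \Delta(y,t)=\dist(y,tA+C),\qquad g(x,t)=\sup_{y\in F(p,x)}\Delta(y,t).
$$
For $t>0$ the function $\Delta(y,t)=t\dist(y/t,A+C)$ is jointly continuous. Besides,
$\Delta(y,t)\ge\Delta(y,0)-t\exc(A,C)$. Thus $\Delta$ is l.s.c. on $\Y\times[0,1]$ and, by (H2),
$g$ is l.s.c. on $M=\ball{x_0}{R}\times[0,1]$. Note that $g(x_0,1)=0$ and $g(x,0)=\nu(p,x)$.

Choose $r\in(m(A),R)$ and $\beta\in(r/R,1)$. Equip $M$ with the complete metric
$$
  \rho((x,t),(x',t'))=\max\{\|x-x'\|/r,\ |t-t'|\},
$$
and apply \eqref{eq:EVP} to $\varphi(x,t)=t+g(x,t)/\epsilon$ with $\xi_0=(x_0,1)$. As
$\varphi(\xi_0)=1$, the resulting point $\xi=(x,t)$ satisfies
$$
  g(x,t)\le\epsilon,\qquad\|x-x_0\|\le r/\beta<R.
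$$
If $t=0$ or $x\in\Solv(p)$, the lemma is proved.

Suppose instead that $t>0$ and $(p,x)\in U$. Take $u$ and $\lambda$ satisfying \eqref{eq:step},
with $\|u\|\le r$. For small $s>0$ one has $s\lambda<1$ and $\xi_s=(x+su,t_s)\in M$, where
$$
  t_s=t-s(1+\lambda t).
$$
For all $y\in F(p,x)$, $h\in H_{p,x}(y;u)$, $a\in A$ and $c\in C$ the identity
$$
  y+sh=(1-s\lambda)(y-ta-c)+t_sa+\big[(1-s\lambda)c+s(a+\lambda y+h)\big]
$$
holds, and the vector in square brackets lies in $C$ by \eqref{eq:step}. Taking the infimum
over $a$ and $c$ gives $\Delta(y+sh,t_s)\le\Delta(y,t)\le g(x,t)$. Since $\Delta(\cdot,t_s)$ is
Lipschitz with rate $1$, it follows from \eqref{eq:preder} that
$$
  g(x+su,t_s)\le g(x,t)+o(s).
$$
Moreover $\rho(\xi_s,\xi)=s(1+\lambda t)$. The second inequality in \eqref{eq:EVP} therefore
yields
$$
  0\le-(1-\beta)(1+\lambda t)s+o(s),
$$
which is false for small $s$.
\end{proof}

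\begin{theorem}[Implicit multifunction theorem]\label{thm:main}
Given a parameterized problem $({\rm SVI}_p)$, suppose that (H1)--(H3) hold and that
\begin{itemize}
\item[(H4)] $\psi(r)=\sup\{m(F(p,x))\ |\ (p,x)\in U,\ \nu(p,x)\le r\}$ tends to $0$ as
$r\downarrow0$.
\end{itemize}
Then there exist positive $\eta$ and $\zeta$ such that

(t) $\Solv(p)\cap\ball{\bar x}{\eta}\ne\varnothing$ for every $p\in\ball{\bar p}{\zeta}$;

(tt) one has
\begin{equation}\label{eq:main}
  \dist(x,\Solv(p))\le m(F(p,x)),\quad\forall(p,x)\in
  \ball{\bar p}{\zeta}\times\ball{\bar x}{\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Consider first $(p,x_0)\in U$ with $\|x_0-\bar x\|+m(F(p,x_0))<\delta$. Choose
$R_0>m(F(p,x_0))$ and positive $R_1,R_2,\dots$ such that
$$
  \|x_0-\bar x\|+\sum_{j\ge0}R_j<\delta.
$$
By (H4) there are positive $\epsilon_j\to0$ with $\psi(\epsilon_j)<R_j$ for $j\ge1$. As long as
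$x_j\notin\Solv(p)$, Lemma \ref{lem:newton} can be applied at $x_j$ with radius $R_j$. It gives
$x_{j+1}$ such that
$$
  \|x_{j+1}-x_j\|\le R_j,\qquad\nu(p,x_{j+1})\le\epsilon_{j+1}.
$$
Indeed, if $x_{j+1}\notin\Solv(p)$, then $(p,x_{j+1})\in U$ and $m(F(p,x_{j+1}))<R_{j+1}$, so the
construction continues. Either it stops at a solution, or $(x_j)_j$ converges, and its limit is
a solution by the lower semicontinuity of $\nu(p,\cdot)$. In both cases
$\dist(x_0,\Solv(p))\le\sum_jR_j$. This sum can be made arbitrarily close to $m(F(p,x_0))$, so
\begin{equation}\label{eq:local}
  \dist(x_0,\Solv(p))\le m(F(p,x_0)).
\end{equation}

Now put $\eta=\delta/4$. By (H1) and (H4) there is $\zeta\in(0,\delta)$ such that
$\psi(\nu(p,\bar x))<\eta$ for $p\in\ball{\bar p}{\zeta}$. For such $p$, either
$\bar x\in\Solv(p)$ or \eqref{eq:local} applies with $x_0=\bar x$. Thus
$\dist(\bar x,\Solv(p))<\eta$, which proves (t). Finally, let
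$x\in\ball{\bar x}{\eta}\setminus\Solv(p)$. If $m(F(p,x))\le2\eta$, then \eqref{eq:main} follows
from \eqref{eq:local}. Otherwise it follows from $\dist(x,\Solv(p))<2\eta$.
\end{proof}

\begin{remark}[Comparison with condition \eqref{eq:sigmaH}]\label{rem:compare}
(i) If $\|u\|=1$ and $H_{p,x}(u)+\sigma\B\subseteq C$, then $u/\sigma$ is a Newton step for $\B$,
with $\lambda=0$. So \eqref{eq:sigmaH} gives $\kappa\le m(\B)\le1/\sigma_H$. By
\eqref{eq:mbounds}, (H4) holds and
$$
  \dist(x,\Solv(p))\le m(F(p,x))\le m(\B)\,\nu(p,x)\le\frac{\nu(p,x)}{\sigma_H}
$$
wherever $\nu$ is finite near $(\bar p,\bar x)$. The second estimate in \eqref{eq:old} follows
as in Theorem \ref{thm:Aubin}(a) below. The completeness of $\Y$ plays no role in this
derivation, so \cite[Proposition 4.1]{Uder20b} is fully recovered.

(ii) The extension is strict even for solid cones. Let $P=\X=\R$, $C=\R^2_+$,
$F(p,x)=\{(x+p,1-x)\}$ and $(\bar p,\bar x)=(0,0)$. For any outer prederivative $H$, the closure
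of $H(u)$ contains $(u,-u)$, so \eqref{eq:sigmaH} fails. Yet, for $\delta=1/8$ and
$H(u)=\{(u,-u)\}$, the choice $u=2$, $\lambda=4$ shows that $m(\B)\le2$.

(iii) Let $F(p,x)=A(p)+Tx$, with $T$ bounded and linear, and $H_{p,x}(y;u)=\{Tu\}$. Taking
$\lambda=0$ gives $m(F(p,x))\le\dist(x,\Solv(p))$. For such data \eqref{eq:main} is an equality,
and (H4) is necessary for any error bound on $W$ by a function of $\nu$ that tends to $0$ with
$\nu$.
\end{remark}

Hypothesis (H4) can be dropped for data that are finite-dimensional in the following sense:
\begin{itemize}
\item[(FD)] there is $k$ such that $\dim\spn F(p,x)\le k$ for all $(p,x)\in W$, and the set
$\bigcup_yH_{p,x}(y;u)$ has a finite-dimensional span for all $(p,x)\in U$ and $u\in\X$.
\end{itemize}
The subspaces may vary with $(p,x)$. With the prederivative \eqref{eq:robustH}, condition (FD)
holds for the affine uncertainty model
$$
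  F(p,x)=\Big\{f_0(p,x)+\sum_{i=1}^{k-1}\omega_if_i(p,x)\ \Big|\ \omega\in\Omega(p)\Big\},
$$
where the sets $\Omega(p)\subseteq\R^{k-1}$ are nonempty and bounded and the mappings
$f_i(p,\cdot)$ are G\^ateaux differentiable.

\begin{proposition}[Error bound for finite-dimensional data]\label{pro:FD}
Let $C$ be generating, and suppose that (H2), (H3), (R) and (FD) hold. If $(p,x_0)\in W$,
$\mu(F(p,x_0))<+\infty$ and $\|x_0-\bar x\|+\kappa\mu(F(p,x_0))<\delta$, then
$$
  \dist(x_0,\Solv(p))\le\kappa\,\mu(F(p,x_0)).
$$
\end{proposition}

\begin{proof}
Take $z_0$ with $F(p,x_0)+z_0\subseteq C$, $\kappa'>\kappa$ and $\beta\in(0,1)$ such that
$\|x_0-\bar x\|+\kappa'\|z_0\|/\beta<\delta$. By (H2) the set
$$
  M=\{(x,z)\in\ball{\bar x}{\delta}\times\Y\ |\ F(p,x)+z\subseteq C\}
$$
is complete for the metric $\rho=\max\{\|x-x'\|/\kappa',\|z-z'\|\}$. Apply \eqref{eq:EVP} to
$\varphi(x,z)=\|z\|$ with $\xi_0=(x_0,z_0)$. The resulting point $\xi=(x,z)$ satisfies
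$\|x-x_0\|\le\kappa'\|z_0\|/\beta$, so $\|x-\bar x\|<\delta$. It suffices to show that
$x\in\Solv(p)$, because $\kappa'\|z_0\|/\beta$ can be made arbitrarily close to
$\kappa\mu(F(p,x_0))$.

If $x\notin\Solv(p)$, then $z\ne\nullv$. By (R) there is a Newton step $u$ for $\{-z\}$ at
$(p,x)$, with some multiplier $\lambda$, such that $\|u\|\le\kappa'\|z\|$. By \eqref{eq:preder}
and (FD), for small $s>0$ every $y'\in F(p,x+su)$ can be written as
$$
  y'=y+sh+w,\qquad y\in F(p,x),\quad h\in H_{p,x}(y;u),\quad w\in\epsilon_s(\B\cap E_s).
$$
Here $0<\epsilon_s=o(s)$, and $E_s$ is the span of $F(p,x+su)$, $F(p,x)$ and
$\bigcup_yH_{p,x}(y;u)$. Its dimension is bounded independently of $s$. Lemma
\ref{lem:gamma}(iii) provides $e_s$ with $\|e_s\|=o(s)$ and
$\epsilon_s(\B\cap E_s)+e_s\subseteq C$. Put $z_s=(1-s-s\lambda)z+e_s$. Then
$$
  y'+z_s=(1-s\lambda)(y+z)+s(-z+\lambda y+h)+(w+e_s)\in C,
$$
so $\xi_s=(x+su,z_s)\in M$ for small $s$. Moreover
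$$
  \|z_s\|\le\|z\|-s(1+\lambda)\|z\|+o(s),\qquad
  \rho(\xi_s,\xi)\le s(1+\lambda)\|z\|+o(s).
$$
As $\beta<1$, this contradicts the second inequality in \eqref{eq:EVP}.
\end{proof}


\section{Lipschitzian, H\"olderian and first-order behaviour}\label{Sect:4}

In this section the dependence on the parameter is controlled, as in \cite{Uder20b}, by
\begin{itemize}
\item[(L)] $\haus(F(p_1,x),F(p_2,x))\le\ell\,d(p_1,p_2)$ for all $(p_1,x),(p_2,x)\in W$.
\end{itemize}
Optimality will be tested on {\it model problems}. These have $P=[0,1]$, $\X=\Y$,
$(\bar p,\bar x)=(0,\nullv)$ and
$$
  F(p,x)=x+A(p),\qquad A(0)=\{\nullv\},\qquad\haus(A(p_1),A(p_2))\le|p_1-p_2|.
$$
With $H_{p,x}(y;u)=\{u\}$, every model problem satisfies (H1)--(H3), (R) with $\kappa\le1$, and
(L) with $\ell=1$. Besides, $\dist(\nullv,\Solv(p))=\mu(A(p))$.

One model problem will be used twice. Given nonempty finite sets $D_j\subseteq\B$, $j\ge1$, put
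$p_j=4^{-j}$ and
\begin{equation}\label{eq:tent}
  A(p)=\begin{cases}
  (p_j/2-|p-p_j|)D_j, & \hbox{if } |p-p_j|\le p_j/2 \hbox{ for some } j,\\
  \{\nullv\}, & \hbox{otherwise.}
  \end{cases}
\end{equation}
The intervals $[p_j/2,3p_j/2]$ are disjoint. On each of them $A$ is Lipschitz with rate $1$, and
it equals $\{\nullv\}$ at the endpoints. So \eqref{eq:tent} defines a model problem, for which
\begin{equation}\label{eq:tentdist}
  \dist(\nullv,\Solv(p_j))=\tfrac12\,p_j\,\mu(D_j).
\end{equation}

\begin{theorem}[Aubin continuity of $\Solv$]\label{thm:Aubin}
Suppose that (H1)--(H3), (R) and (L) hold. Then $\Solv$ is Aubin continuous at $(\bar p,\bar x)$,
with $\lip\Solv(\bar p,\bar x)\le K\ell$, in each of the following cases:

(a) $\inte C\ne\varnothing$, with $K=m(\B)$;

(b) $\gamma_\infty<+\infty$ and the values of $F$ are totally bounded, with
$K=\kappa\gamma_\infty$;

(c) $\gamma_n<+\infty$ and each value of $F$ is a set of at most $n$ points or the convex hull of
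such a set, with $K=\kappa\gamma_n$;

(d) $C$ is generating and (FD) holds, with $K=2k\kappa\gamma_2$.

\noindent In each case the assumption on $C$ is necessary. Whenever it fails, there is a model
problem, with bounded values of the prescribed kind, whose solution mapping is not Aubin continuous
at $(0,\nullv)$.
\end{theorem}

\begin{proof}
In case (a), $\mu(\B)$ is finite, and hence so is $m(\B)\le\kappa\mu(\B)$. In cases (a)--(c) one
has $m(F(p,x))\le K\nu(p,x)$ wherever $\nu$ is finite on $U$, by \eqref{eq:mbounds}, Lemma
\ref{lem:chain} and Lemma \ref{lem:gamma}(i). Thus (H4) holds, and Theorem \ref{thm:main} gives
\begin{equation}\label{eq:linear}
  \dist(x,\Solv(p))\le K\nu(p,x)
\end{equation}
wherever $\nu$ is finite near $(\bar p,\bar x)$. It remains to note that
$\nu(p_1,x)\le\ell d(p_1,p_2)$ if $x\in\Solv(p_2)$.

In case (d), let $x\in\Solv(p_2)$, and let $E$ be the span of $F(p_1,x)\cup F(p_2,x)$. For every
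$e>\ell d(p_1,p_2)$, hypothesis (L) gives
$$
  F(p_1,x)\subseteq F(p_2,x)+e(\B\cap E)\subseteq e(\B\cap E)+C.
$$
By Lemma \ref{lem:gamma}(iii), $\mu(F(p_1,x))\le2k\gamma_2\ell d(p_1,p_2)$. Proposition
\ref{pro:FD} yields the assertion for $p_1,p_2$ near $\bar p$ and $x$ near $\bar x$.

As for necessity, if $\inte C=\varnothing$ take $A(p)=p\B$. Then $\Solv(p)=\varnothing$ for $p>0$.
If $\gamma_\infty=+\infty$, use \eqref{eq:tent} and \eqref{eq:tentdist} with $\mu(D_j)\ge j$. If
$C$ is not generating, take a unit vector $y\notin C-C$ and $A(p)=\{\nullv,py\}$. Again
$\Solv(p)=\varnothing$ for $p>0$. This settles (d), with $k=2$. It also settles (c), since
$\gamma_n=+\infty$ forces $n\ge2$ and $C-C\ne\Y$.
\end{proof}

The next example shows that case (d) cannot be reached through linear error bounds for $\nu$.

\begin{example}\label{ex:nolinear}
Let $P=\R$, $\X=\Y=L^2(0,2\pi)$, let $C$ be the positive cone, and define
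$$
  F(p,x)=\{x+p+1-\cos(\cdot-\omega)\ |\ \omega\in\R\}.
$$
With $H_{p,x}(y;u)=\{u\}$, Theorem \ref{thm:Aubin}(d) applies at $(0,\nullv)$, with $k=3$. Letting
$\omega$ run through the rationals, one finds $\Solv(p)=\{x\ |\ x\ge-p\hbox{ a.e.}\}$. For small
$p<0$, the negative part of $p+1-\cos(\cdot-\omega)$ is at most $|p|$ and is supported on a set of
measure $O(|p|^{1/2})$. Hence
$$
  \dist(\nullv,\Solv(p))=\sqrt{2\pi}\,|p|,\qquad\nu(p,\nullv)=O(|p|^{5/4}).
$$
No estimate of the form \eqref{eq:linear} holds. Consequently, the hypotheses of
\cite[Theorem 3.2]{Uder20b} and of \cite[Proposition 3.1]{Uder24a}, which imply such an estimate,
are violated.
\end{example}

When $P$ is a normed space, the graphical derivative ${\rm D}\Solv(\bar p,\bar x)$ is the mapping
whose graph is the contingent cone to $\graph\Solv$ at $(\bar p,\bar x)$. The inner approximation
of \cite[Theorem 4.9]{Uder20b} extends as follows.

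\begin{corollary}[Inner approximation of ${\rm D}\Solv(\bar p,\bar x)$]
Let $P$ be a normed space and let (H1)--(H3) and (R) hold. Suppose that $F$ admits an outer
prederivative $H_F$ at $(\bar p,\bar x)$, jointly in both variables. Assume one of (a)--(d) in
Theorem \ref{thm:Aubin}, and in case (d) let each value of $H_F$ have a finite-dimensional span.
Then
$$
  {\rm D}\Solv(\bar p,\bar x)(p)\supseteq\{v\in\X\ |\ H_F(p,v)\subseteq C\},\quad\forall p\in P.
$$
\end{corollary}

\begin{proof}
If $H_F(p,v)\subseteq C$, then, as $t\downarrow0$,
$$
  F(\bar p+tp,\bar x+tv)\subseteq F(\bar p,\bar x)+tH_F(p,v)+o(t)\B\subseteq C+o(t)\B.
$$
In cases (a)--(c), estimate \eqref{eq:linear}, which does not use (L), gives
$\dist(\bar x+tv,\Solv(\bar p+tp))=o(t)$. In case (d) the remainders lie in a subspace of bounded
dimension, so $\mu(F(\bar p+tp,\bar x+tv))=o(t)$ by Lemma \ref{lem:gamma}(iii). Proposition
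\ref{pro:FD} then gives the same conclusion. Hence $(p,v)$ lies in the contingent cone.
\end{proof}

Beyond the cases of Theorem \ref{thm:Aubin}, the behaviour of $\Solv$ results from a balance
between the size of the values of $F$ and the directedness of $C$.

\begin{theorem}[Entropy modulus of $\Solv$]\label{thm:entropy}
Let $N:(0,+\infty)\to\{1,2,\dots\}$ be nonincreasing. Suppose that:

(i) (H1)--(H3) and (R) hold;

(ii) $N(F(p,x),s)\le N(s)$ for all $(p,x)\in U$ and $s>0$;

(iii) $J(r)=\int_0^r\gamma_{N(s)}\,ds$ is finite for $r>0$.

\noindent Then, for all $(p,x)$ near $(\bar p,\bar x)$,
\begin{equation}\label{eq:entropy}
  \dist(x,\Solv(p))\le\kappa\,\mu(F(p,x))\le6\kappa\,J\big(\nu(p,x)/2\big).
\end{equation}
If (L) also holds, then for all $p_1,p_2$ near $\bar p$ and $x\in\Solv(p_2)$ near $\bar x$,
\begin{equation}\label{eq:modulus}
  \dist(x,\Solv(p_1))\le6\kappa\,J\big(\ell\,d(p_1,p_2)/2\big).
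\end{equation}
In particular, let $C$ be generating and $N(s)=O(s^{-b})$ as $s\downarrow0$, where $b>0$ and
$b\,\theta(C)<1$. Then (iii) holds automatically and, under (i), (ii) and (L), $\Solv$ is H\"older
continuous at $(\bar p,\bar x)$ of every order $\alpha<1-b\,\theta(C)$. For the cones of Example
\ref{ex:cones}(ii) and (iii) the order $1-b/q$ is attained.
\end{theorem}

\begin{proof}
By \eqref{eq:mbounds} and Lemma \ref{lem:chain}, on $U$ one has
$$
  m(F(p,x))\le\kappa\mu(F(p,x))\le6\kappa J(\nu(p,x)/2).
$$
Since $J(r)\to0$ as $r\downarrow0$, (H4) holds, and Theorem \ref{thm:main} gives
\eqref{eq:entropy}. Estimate \eqref{eq:modulus} follows from $\nu(p_1,x)\le\ell d(p_1,p_2)$.
Finally, if $\gamma_n=O(n^{\theta'})$ with $b\theta'<1$, then $J(r)=O(r^{1-b\theta'})$ as
$r\downarrow0$. By Lemma \ref{lem:gamma}(ii), any $\theta'\in(\theta(C),1/b)$ may be used. For the
cones of Example \ref{ex:cones}(ii) and (iii), one may take $\theta'=1/q$.
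\end{proof}

\begin{theorem}[Optimality of the modulus]\label{thm:sharp}
(t) Let $C$ be any generating cone and let $b>0$. There is a model problem with
$N(F(p,x),s)\le\lceil s^{-b}\rceil$ for all $p,x,s$, such that
$$
  \dist(\nullv,\Solv(p_j))\ge\tfrac14\,p_j^{\,1-b\,\theta(C)},\qquad p_j=4^{-j},\quad j\ge1.
$$
Thus $\Solv$ is not H\"older continuous at $(0,\nullv)$ of any order $\alpha>1-b\,\theta(C)$. If
$b\,\theta(C)\ge1$, it is not even l.s.c. at $0$.

(tt) Let $C$ be the positive cone of $L^q(0,1)$, $1\le q<\infty$, and let
$N:(0,+\infty)\to\{1,2,\dots\}$ be any nonincreasing function. There is a model problem with
$N(F(p,x),s)\le N(s)$ for all $p,x,s$, such that
$$
  \dist(\nullv,\Solv(p))\ge2^{-1/q}\int_0^pN(s)^{1/q}\,ds=2^{-1/q}J(p),\quad\forall p\in(0,1].
$$
In particular, if the integral diverges, then $\Solv(p)=\varnothing$ for every $p>0$.
\end{theorem}

\begin{proof}
(t) Put $n_j=\lceil p_j^{-b}\rceil$. Choose $D_j\subseteq\B$ with at most $n_j$ elements and
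$$
  \mu(D_j)\ge\gamma_{n_j}/2\ge p_j^{-b\,\theta(C)}/2.
$$
Define $A$ by \eqref{eq:tent}. The lower bound follows from \eqref{eq:tentdist}. If
$|p-p_j|\le p_j/2$, then $A(p)$ is covered by one ball of radius $s$ when $s\ge p_j$, and by
$n_j\le\lceil s^{-b}\rceil$ balls when $s<p_j$.

(tt) Let $n(s)$ be the largest power of $2$ not exceeding $N(s)$. For $\omega\in[0,1)$, let
$I_s(\omega)$ be the interval of the form $[i/n(s),(i+1)/n(s))$, with $i$ an integer, containing
$\omega$. Let $e_s(\omega)$ be $n(s)^{1/q}$ times the characteristic function of $I_s(\omega)$.
It is a unit vector of $C$, and $s\mapsto e_s(\omega)$ is constant on each of countably many
intervals. Define
$$
  A(p)=\Big\{-\int_0^pe_s(\omega)\,ds\ \Big|\ \omega\in[0,1)\Big\}.
$$
This gives a model problem, and $A(p)\subseteq p\B$, so that $N(A(p),\tau)=1$ for $\tau\ge p$.

Let $0<\tau<p$. For $s\ge\tau$, the interval $I_s(\omega)$ contains $I_\tau(\omega)$ and is
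determined by it. Hence $a_\tau(\omega)=\int_\tau^pe_s(\omega)\,ds$ takes at most $n(\tau)$ values
as $\omega$ varies. The balls of radius $\tau$ centered at the points $-a_\tau(\omega)$ cover
$A(p)$. So $N(A(p),\tau)\le N(\tau)$.

If $x\in\Solv(p)$, then $x\ge a_\tau(\omega)$ a.e., for each $\omega$. On $I_\tau(\omega)$ the
function $a_\tau(\omega)$ equals the constant $\int_\tau^pn(s)^{1/q}ds$, and finitely many such
intervals cover $[0,1)$. Thus $\|x\|\ge\int_\tau^pn(s)^{1/q}ds$. It remains to let
$\tau\downarrow0$ and to use $n(s)\ge N(s)/2$.
\end{proof}

Condition (R) involves all the infeasible points near $(\bar p,\bar x)$. For smooth robust systems
it can be replaced by a condition at that point alone, which is also necessary. In the next
statement $F(p,x)=f(p,x,\Omega)$, where $\Omega$ is a nonempty totally bounded metric space, and
$$
  \Sigma(p,w)=\{x\in\X\ |\ F(p,x)+w\subseteq C\},\qquad
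  T_\omega(\lambda,u)=\lambda f(\bar p,\bar x,\omega)+f'_x(\bar p,\bar x,\omega)u.
$$

\begin{theorem}[Point-based characterization]\label{thm:point}
Let $\bar x\in\Solv(\bar p)$. Suppose that:

(i) $\int_0^1\gamma_{N(\Omega,s)}\,ds<+\infty$;

(ii) for all $(p,x)$ near $(\bar p,\bar x)$, every $f(p,\cdot,\omega)$ is Fr\'echet differentiable
at $x$, and $f(p,x,\cdot)$ and $f'_x(p,x,\cdot)$ are Lipschitz on $\Omega$ with a fixed rate $L>0$;

(iii) for each $\omega$, $f(\cdot,\cdot,\omega)$ and $f'_x(\cdot,\cdot,\omega)$ are continuous at
$(\bar p,\bar x)$.

\noindent Then the following assertions are equivalent:

(t) for every $y\in\Y$ there are $\lambda\ge0$ and $u\in\X$ such that
\begin{equation}\label{eq:RCQ}
  y+T_\omega(\lambda,u)\in C,\quad\forall\omega\in\Omega;
\end{equation}

(tt) there is $K>0$ such that $\dist(x,\Sigma(p,w))\le K\mu(F(p,x)+w)$ for all $(p,x,w)$ near
$(\bar p,\bar x,\nullv)$.

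\noindent Moreover, the infimum of the constants $K$ in (tt) equals
$$
  \bar\kappa=\inf_{\Lambda>0}\ \sup_{\|y\|\le1}\ \inf\{\|u\|\ |\
  \eqref{eq:RCQ}\hbox{ holds for some }\lambda\in[0,\Lambda]\}.
$$
\end{theorem}

\begin{proof}
The triples $(\lambda,u,y)$ with $\lambda\ge0$ satisfying \eqref{eq:RCQ} form the graph of a closed
convex process from $\R\times\X$ to $\Y$. A surjective closed convex process between Banach spaces
maps the unit ball onto a neighbourhood of the origin \cite{Robi72}. So (t) is equivalent to
$\bar\kappa<+\infty$, and it suffices to prove the last assertion. Three observations are needed.

(A) Given $L'>0$ and $\beta>0$, there is $\epsilon>0$ with the following property. Every
$g:\Omega\to\epsilon\B$ that is Lipschitz with rate $L'$ admits $z\in\beta\B$ with
$g(\Omega)+z\subseteq C$. This follows from (i) and Lemma \ref{lem:chain}, because
$N(g(\Omega),s)\le N(\Omega,s/L')$.

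(B) Let $T'_\omega:\R\times\X\to\Y$ be bounded linear operators and let $\beta\in(0,1)$. Suppose
that every $y\in\B$ admits $\lambda\in[0,\Lambda]$, $u\in K\B$ and $z\in\beta\B$ such that
$y+z+T'_\omega(\lambda,u)\in C$ for all $\omega$. Then the same is true with $z=\nullv$, once
$\Lambda$ and $K$ are divided by $1-\beta$. Indeed, starting from $y_0=y$, choose
$(\lambda_j,u_j,z_j)$ for $y_j$ and put $y_{j+1}=-z_j/\beta$. Multiplying the $j$-th inclusion by
$\beta^j$ and summing gives
$y+T'_\omega(\sum_j\beta^j\lambda_j,\sum_j\beta^ju_j)\in C$.

(C) Equi-Lipschitz mappings that converge pointwise on a totally bounded space converge
uniformly. Hence the continuity in (iii) is uniform in $\omega$. By (ii) and the mean value
inequality, for $(p,x)$ near $(\bar p,\bar x)$ and small $s\|u\|$, the quotient
$[f(p,x+su,\omega)-f(p,x,\omega)]/s$ is Lipschitz in $\omega$ with rate $L\|u\|$. So it converges
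uniformly in $\omega$ as $s\downarrow0$. Consequently, the mapping
$((p,w),x)\mapsto F(p,x)+w$ satisfies (H1)--(H3) for small $\delta$, with the prederivative
\eqref{eq:robustH}.

Let now $K>\bar\kappa$ and $\beta\in(0,1)$. There is $\Lambda$ such that every $y\in\B$ satisfies
\eqref{eq:RCQ} with some $\lambda\in[0,\Lambda]$ and $u\in K\B$. Put
$$
  T'_\omega(\lambda,u)=\lambda(f(p,x,\omega)+w)+f'_x(p,x,\omega)u,\qquad
  g(\omega)=T'_\omega(\lambda,u)-T_\omega(\lambda,u).
$$
The mapping $g$ is Lipschitz with rate $2L(\Lambda+K)$. By (C) it tends to zero as
$(p,x,w)\to(\bar p,\bar x,\nullv)$, uniformly in $\omega$ and $y$. On a neighbourhood independent of
$y$, (A) thus provides $z\in\beta\B$ with $g(\Omega)+z\subseteq C$. Adding this inclusion to
\eqref{eq:RCQ} gives $y+z+T'_\omega(\lambda,u)\in C$ for all $\omega$. By (B), condition (R) holds
for small $\delta$, with $\kappa\le K/(1-\beta)$. Theorem \ref{thm:entropy}, applied with parameter
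$(p,w)$ and $N(s)=N(\Omega,s/L)$, yields (tt) with constant $K/(1-\beta)$.

Conversely, let (tt) hold with constant $K$, and fix $K'>K$ and $\beta\in(0,1)$. For $y\in\B$ and
$t>0$ one has $\mu(F(\bar p,\bar x)+ty)\le t$. So, for small $t$ independent of $y$, there is
$u\in K'\B$ such that $f(\bar p,\bar x+tu,\omega)+ty\in C$ for all $\omega$. After division by $t$,
this reads $y+T_\omega(1/t,u)-g(\omega)\in C$, where now
$$
  g(\omega)=f'_x(\bar p,\bar x,\omega)u-
  \frac{f(\bar p,\bar x+tu,\omega)-f(\bar p,\bar x,\omega)}{t}.
$$
By (C) and the mean value inequality, $g$ is Lipschitz with rate $2LK'$ and tends to zero with $t$,
uniformly in $\omega$ and $u\in K'\B$. Fix $t$ so small that (A) applies. Then
$y+z+T_\omega(1/t,u)\in C$ for all $\omega$, with some $z\in\beta\B$. By (B) with $\Lambda=1/t$, one
obtains $\bar\kappa\le K'/(1-\beta)$. Hence $\bar\kappa\le K$.
\end{proof}

\begin{remark}
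(i) If $\Omega$ is a singleton, hypothesis (i) holds for every cone and $\mu$ reduces to
$\dist(\cdot,C)$. One then recovers Robinson's theorem for $f(p,x)\in C$. If $\Omega$ is a bounded
subset of $\R^b$, hypothesis (i) holds for every generating cone with $b\,\theta(C)<1$.

(ii) Suppose that (t) holds and that, locally, the mapping
$g(\omega)=f(p_1,x,\omega)-f(p_2,x,\omega)$ has supremum norm and Lipschitz rate at most
$\ell d(p_1,p_2)$. For $x\in\Solv(p_2)$ one has $F(p_1,x)\subseteq g(\Omega)+C$. Lemma
\ref{lem:chain}, applied after rescaling $g$, then shows that $\Solv$ is Aubin continuous, with
$$
  \lip\Solv(\bar p,\bar x)\le6\,\bar\kappa\,\ell\int_0^{1/2}\gamma_{N(\Omega,s)}\,ds.
$$
\end{remark}


\section{Conclusions}\label{Sect:5}

Under the Robinson condition, interior points of $C$ are needed for Aubin continuity if nothing is
known about the values of $F$. Once the size of these values is controlled, the directedness
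constants of $C$ take over their role. They determine when the solution mapping is always Aubin
continuous, and which H\"older exponents are guaranteed otherwise. Two questions are not settled
here.

\begin{itemize}
\item[1.] The entropy integral has been shown to be optimal, up to absolute constants, for $L^q_+$.
For a general cone only the critical exponent has been identified. It would be of interest to
describe the cones for which the integral itself is optimal.

\item[2.] Condition (FD) restricts the prederivatives as well as the values of $F$. The argument
given does not decide whether the restriction on the prederivatives can be removed from Theorem
\ref{thm:Aubin}(d).
\end{itemize}


\end{document}
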